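# A Short Regret Proof for Linear MDPs with Nonlinear Confounding Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-Centered Value Iteration (ACVI) learns in a linear Markov decision process whose rewards are shifted by an adversarial baseline. We give a short, self-contained proof of its $\widetilde{\mathcal O}(T^{3/4})$ regret bound, with the original parameter schedules and explicit constants. The proof rests on one inequality for ridge regression with perturbed targets. It absorbs both the error of the estimated reward and the error of rounding the value function to a grid. We take the grid's resolution proportional to the exploration bonus, so its size depends on neither the bonus nor the reward scale. One backward induction then gives accuracy, boundedness and optimism together. We also state three conventions that the original analysis uses implicitly, and show that the theorem fails without each of them.

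## 1 Introduction

An observed reward often includes a complicated baseline that the agent cannot influence. Anonymous [2021], henceforth *the source paper*, adds such a baseline to a linear MDP. Its algorithm, ACVI, cancels the baseline by randomizing between a greedy action and a default action. Its main theorem bounds the regret by $\widetilde{\mathcal O}(d^2H^{3/2}T^{3/4})$, for feature dimension $d$, horizon $H$ and $T$ steps in total.

The original proof has nine lemmas and imports five more results from the literature on linear bandits and MDPs. Much of its length comes from a chain of dependencies. The reward error bounds the regression weights. The weights and the bonus bound a covering number, which in turn determines how large the bonus must be. Episodes containing a default action then need separate treatment.

Our proof removes this chain in three ways:

1. Reward error and rounding error are perturbations of the targets of the same regression, and one inequality controls both.
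2. The value function's parameters are divided by the bonus before rounding. The confidence bound itself keeps them in a fixed cube.
3. The regret is telescoped along the trajectory actually played, and one determinant supermartingale sums the expected bonuses.

The only probabilistic tools quoted in the proof are Markov's inequality and Hoeffding's lemma. Appendices A–D contain the complete argument.

## 2 Related Work

**Optimistic value iteration.** The scheme of regression, covering, optimism and summed bonuses is due to Jin et al. [2020], and we keep it. Foster and Rakhlin [2023] give a streamlined account without confounding. Like them, we compare each regression with the Bellman backup of the current estimate. The perturbation term in Lemma 1 is a form of the projection bound that Zanette et al. [2020] use for misspecification. Bounding value estimates by backward induction and telescoping under a randomized policy are familiar from policy optimization; see, for example, Cassel and Rosenberg [2024].

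**Self-normalized concentration.** The Gaussian averaging in Lemma 1 is the method of mixtures [de la Peña et al., 2004; Abbasi-Yadkori et al., 2011]. Our sum of bonuses is a version, for conditional expectations, of the elliptical potential argument found in the latter paper. Both are proved here.

**Confounded rewards.** Action centering is due to Greenewald et al. [2017], and Krishnamurthy et al. [2018] study a related bandit model. The model, algorithm and theorem below belong to the source paper. We know of no other proof of that theorem. Our contribution is the shorter argument.

## 3 Problem Setting

### 3.1 Episodic reinforcement learning

There are $K$ episodes of length $H$, and $T=KH$. The state space is $\mathcal S$, the action set is finite, and $P_h$ is the transition kernel at step $h$. An adversary chooses each initial state $s_1^k$ from the past. We write $P_hV(s,a)=\int V\,dP_h(\cdot\mid s,a)$ and $\|x\|_A=\sqrt{x^\top Ax}$. A random variable $\xi$ has *variance proxy* $\nu^2$ if $\mathbb E e^{t\xi}\le e^{t^2\nu^2/2}$ for all real $t$.

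### 3.2 Linear MDP with confounding rewards

The agent knows a feature map $\phi$ into $\mathbb R^d$ and default actions $a_{0,h}$. The transitions are $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$, and the rewards are

$$
r_h^k(s,a)=r_h^{\rm lin}(s,a)+f_h^k+\varepsilon_h^k,
\qquad
r_h^{\rm lin}(s,a)=\langle\phi(s,a),\theta_h\rangle\mathbb 1\{a\ne a_{0,h}\}.
$$

The baseline $f_h^k$ may depend arbitrarily on $s_1^k$ and on earlier episodes. The noises $\varepsilon_h^k$ are independent with variance proxy $\sigma^2$. For all arguments,

$$
\|\phi\|\le1,\qquad \|\theta_h\|,\ \|\mu_h(\mathcal S)\|\le\sqrt d,\qquad |r_h^{\rm lin}|\le1,\qquad |r_h^{\rm lin}+f_h^k|\le r_{\max}.
$$

As in Lemma 4 of the source paper, the bound on $\mu_h$ is read in total variation, so that $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$. Put $R=r_{\max}+2\sigma^2$.

The source paper's analysis relies on three further conventions, which we adopt.

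- **(C1)** The linear component is linear at every action: $r_h^{\rm lin}=\langle\phi,\theta_h\rangle$. Equivalently, $\langle\phi(s,a_{0,h}),\theta_h\rangle=0$. This is used in its equations (15)–(16).
- **(C2)** The indicator in the reward estimator records which branch of the randomization was taken, even when the greedy action is the default action. This is used in its equation (5).
- **(C3)** The reward scale satisfies $R\ge1$, which can be arranged by enlarging the upper bound $r_{\max}$. A constant lower bound on $R$ is used in passing from its equation (128) to its theorem.

Appendix E shows that the theorem is false if any one of these is dropped.

## 4 Equivalence in Optimality to Linear MDPs

In episode $k$, the baseline adds $\sum_hf_h^k$ to the value of every policy, so it cancels from the regret. Let $V_h^\pi$, $V_h^\star$ and $Q_h^\star$ be the value functions for the reward $r^{\rm lin}$. They take values in $[-H,H]$, and $Q_h^\star=r_h^{\rm lin}+P_hV_{h+1}^\star$. If $\pi_k$ is the randomized policy of episode $k$, then

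$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big).
$$

Each term is already an expectation over that episode's action randomization and transitions.

## 5 Action-Centered Value Iteration

We recall ACVI with regularizers $\alpha=\lambda=1$. Let $\bar a_h^k$ be the greedy action and $a_h^k$ the action played. Write

$$
\bar\phi_h^k=\phi(s_h^k,\bar a_h^k),\qquad \phi_h^k=\phi(s_h^k,a_h^k),\qquad \eta_k=p_k(1-p_k).
$$

**Planning.** In episode $k$, set $V_{H+1}^k=0$. For $h=H,\dots,1$, compute

$$
\begin{aligned}
B_h^k&=I+\sum_{\tau<k}\eta_\tau\bar\phi_h^\tau\bar\phi_h^{\tau\top},
\qquad \hat\theta_h^k=(B_h^k)^{-1}\sum_{\tau<k}\hat r_h^\tau\bar\phi_h^\tau,
\qquad \Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau\phi_h^{\tau\top},\\
w_h^k&=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\Big[\langle\phi_h^\tau,\hat\theta_h^k\rangle\mathbb 1\{a_h^\tau\ne a_{0,h}\}+V_{h+1}^k(s_{h+1}^\tau)\Big],\\
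Q_h^k&=\min\big\{\langle w_h^k,\phi\rangle+\beta_k\|\phi\|_{(\Lambda_h^k)^{-1}},\,H\big\},
\qquad V_h^k=\max_aQ_h^k(\cdot,a).
\end{aligned}
$$

**Acting.** For $h=1,\dots,H$, choose $\bar a_h^k\in\arg\max_aQ_h^k(s_h^k,a)$ and toss an independent coin $z_h^k\sim\mathrm{Bernoulli}(1-p_k)$. Play $\bar a_h^k$ if $z_h^k=1$, and $a_{0,h}$ otherwise. Record

$$
\hat r_h^k=(z_h^k-1+p_k)\,r_h^k(s_h^k,a_h^k).
$$

## 6 Regret Analysis

From now on, $p_k=(k+1)^{-1/4}$, $\delta\in(0,1]$ and $\iota=\log(dT/\delta)$. We interpret $1/\eta_0$ as $0$.

**Theorem 1.** *In the setting of Section 3, fix $c_\beta\ge14$ and run ACVI with*

$$
\beta_k=c_\beta d\sqrt\iota\,\Big(H+\frac{R\sqrt d}{\eta_{k-1}}\Big).
$$

*With probability at least $1-\delta/T$,*

$$
\mathrm{Regret}(K)\le33\,c_\beta\,(r_{\max}+2\sigma^2)\,d^2\iota\,H^{5/4}T^{3/4}.
$$

*The same bound holds for $\mathbb E[\mathrm{Regret}(K)]$.*

This implies Theorem 1 of the source paper, which states the bound with $H^{3/2}$ and probability $1-\delta$. The exponent $5/4$ is already implicit in its equation (128).

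If $d=1$, the identity $\phi(s,a)\mu_h(\mathcal S)=1$ makes $\phi$ constant. Then (C1) gives $r^{\rm lin}=0$, and the regret is zero. We therefore assume $d\ge2$.

### 6.1 Proof Sketch

**Ridge regression with perturbed targets.** In the first lemma, the parameter $w$ and the perturbation $\zeta$ may be chosen after seeing all the data.

**Lemma 1.** *Let $(\mathcal F_\tau)_{\tau=0}^n$ be a filtration. Let $x_\tau\in\mathbb R^d$ be $\mathcal F_{\tau-1}$-measurable with $\|x_\tau\|\le1$. Let $\xi_\tau$ be $\mathcal F_\tau$-measurable with variance proxy $\nu^2>0$ given $\mathcal F_{\tau-1}$. Put $\Lambda=I+\sum_{\tau=1}^nx_\tau x_\tau^\top$. With probability at least $1-\delta'$, simultaneously for all $w\in\mathbb R^d$ and $\zeta\in\mathbb R^n$, the estimate*

$$
\hat w=\Lambda^{-1}\sum_{\tau=1}^nx_\tau\big(\langle x_\tau,w\rangle+\xi_\tau+\zeta_\tau\big)
$$

*satisfies*

$$
\|\hat w-w\|_\Lambda\le\|w\|+\|\zeta\|+\nu\sqrt{d\log(1+n)+2\log(1/\delta')}.
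$$

**Bounding the value estimates.** We apply Lemma 1 first to $\hat\theta_h^k$, with $\zeta=0$. We then apply it to $w_h^k$, with $\zeta$ equal to the reward error plus the rounding error. Half of the bonus pays for the rounding.

**Lemma 2.** *Suppose the $\beta_k$ are deterministic and*

$$
\beta_k\ge14\sqrt\iota\,\Big(dH+\frac{R\sqrt d}{\eta_{k-1}}\Big).\tag{1}
$$

*With probability at least $1-2Te^{-2\iota}$, for all $k,h$ and at every state-action pair,*

$$
Q_h^\star\le Q_h^k\le r_h^{\rm lin}+P_hV_{h+1}^k+2\beta_k\|\phi\|_{(\Lambda_h^k)^{-1}}.\tag{2}
$$

**Summing over episodes.** A forced default action costs at most $2H$ in $Q_h^k$. Telescoping (2) and summing the bonuses gives, with probability at least $1-\delta/T$,

$$
\mathrm{Regret}(K)\le4H\sqrt{dK\iota}\,\max_{k\le K}\beta_k+2H^2\sum_{k=1}^Kp_k.\tag{3}
$$

Both terms are of order $K^{3/4}$, up to logarithms.

### 6.2 Comparison to other proofs

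The table shows what becomes of each part of the original proof. Lemmas D.1–D.6 are those it imports from Jin et al. [2020].

| Source paper | This proof |
|---|---|
| Pointwise reward bounds at every visited pair (Lemmas 1, 5), summed by D.1 | One norm bound, (6) |
| Linear representation of all policy values and a four-term error decomposition (Lemmas 2–4) | One application of Lemma 1 |
| A priori bound on the weights (Lemma 6) | Not needed |
| Covering number depending on the weights, reward scale and bonus (Lemma 7, D.4, D.6) | Rounding in the cube $[-2,2]^{d+d^2}$ |
| An inequality with $c_\beta$ on both sides | $c_\beta=14$ by adding four terms |
| Separate optimism induction (Lemma 8) | Part of the induction for Lemma 2 |
| Conditioning on episodes with no default action (Lemma 9) | One pathwise inequality |
| Azuma–Hoeffding and the potential lemma D.2 | One supermartingale |

The weight bound, the bonus-dependent cover and the implicit choice of $c_\beta$ are already present in the unconfounded proof of Jin et al., so the savings extend beyond the treatment of the baseline. Foster and Rakhlin [2023] cover both the regression class and the optimistic value class. We need only one grid, while also handling the action-centered estimates and the forced default actions.

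## 7 Discussion

The analysis of ACVI reduces to two uses of one regression inequality and a telescoping sum. A union bound over value functions remains, but it only requires counting the points of a fixed grid.

The argument also shows that the reward term of the original bonus can be divided by $d$. With equality in (1), the bound (3) becomes

$$
\mathcal O\big(d^{3/2}H^2\iota\sqrt K+(RdH\iota+H^2)K^{3/4}\big).
$$

We make no claim that the exponent $3/4$ is optimal.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*.

Anonymous (2021). Efficient exploration in linear MDPs with nonlinear confounding rewards. Manuscript submitted to AISTATS 2021.

Cassel, A. and Rosenberg, A. (2024). Warm-up free policy optimization: Improved regret in linear Markov decision processes. *Advances in Neural Information Processing Systems*. arXiv:2407.03065.

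de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32.

Foster, D. J. and Rakhlin, A. (2023). Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. (2017). Action centered contextual bandits. *Advances in Neural Information Processing Systems*. arXiv:1711.03596.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *Conference on Learning Theory*. arXiv:1907.05388.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. *International Conference on Machine Learning*.

Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. *International Conference on Machine Learning*. arXiv:2003.00153.

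# Supplementary Materials

## A Elementary bounds

Put $\gamma=e^{-2\iota}$. Since $d\ge2$,

$$
\iota\ge\log(dK)\ge\log(1+K)\ge\log2,\qquad 3T\gamma\le\delta/T.
$$

The sampling schedule satisfies

$$
\sum_{k=1}^Kp_k\le\tfrac43K^{3/4},\qquad \frac1{\eta_{k-1}}\le7k^{1/4},\qquad \eta_\tau\ge\frac{\eta_{k-1}}2\quad(1\le\tau<k).\tag{4}
$$

The first bound is an integral comparison, and the second follows from $1-2^{-1/4}>1/7$. For the third, concavity of $p(1-p)$ gives $\eta_\tau\ge\min\{\eta_1,\eta_{k-1}\}$, and $\eta_1>1/8\ge\eta_{k-1}/2$.

Hoeffding's lemma states that a centered random variable confined to an interval of length $\ell$ has variance proxy $\ell^2/4$.

## B Proof of Lemma 1

Let $S=\sum_\tau x_\tau\xi_\tau$. For each fixed $u\in\mathbb R^d$, successive conditioning gives

$$
\mathbb E\exp\Big(\frac{\langle u,S\rangle}\nu-\frac12\sum_\tau\langle u,x_\tau\rangle^2\Big)\le1.
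$$

Average over $u\sim N(0,I)$ and complete the square:

$$
\mathbb E\Big[(\det\Lambda)^{-1/2}\exp\big(\|S\|_{\Lambda^{-1}}^2/(2\nu^2)\big)\Big]\le1.
$$

Every eigenvalue of $\Lambda$ is at most $1+n$. By Markov's inequality, with probability at least $1-\delta'$,

$$
\|S\|_{\Lambda^{-1}}\le\nu\sqrt{d\log(1+n)+2\log(1/\delta')}.
$$

This event involves neither $w$ nor $\zeta$.

Now let $v=\hat w-w$, so that $\Lambda v=S+\sum_\tau\zeta_\tau x_\tau-w$. Since $\|v\|_\Lambda^2=\|v\|^2+\sum_\tau\langle v,x_\tau\rangle^2$, Cauchy–Schwarz gives

$$
\|v\|_\Lambda^2=\langle v,S\rangle+\sum_\tau\zeta_\tau\langle v,x_\tau\rangle-\langle v,w\rangle\le\|v\|_\Lambda\big(\|S\|_{\Lambda^{-1}}+\|\zeta\|+\|w\|\big).\qquad\square
$$

## C Proof of Lemma 2

### C.1 The reward error

Fix $h$ and $k\ge2$, and put $g_\tau=\langle\bar\phi_h^\tau,\theta_h\rangle$. By (C1), the reward observed at step $h$ of episode $\tau$ is $z_h^\tau g_\tau+f_h^\tau+\varepsilon_h^\tau$. Checking the two values of the coin shows that

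$$
\hat r_h^\tau-\eta_\tau g_\tau=(z_h^\tau-1+p_\tau)(p_\tau g_\tau+f_h^\tau+\varepsilon_h^\tau).\tag{5}
$$

Let $\mathcal F_{\tau-1}$ be the history just before $z_h^\tau$ is tossed. It determines $p_\tau g_\tau+f_h^\tau$, which lies between $f_h^\tau$ and $g_\tau+f_h^\tau$, and hence in $[-r_{\max},r_{\max}]$. Integrate first over $\varepsilon_h^\tau$, using $|z_h^\tau-1+p_\tau|\le1$, and then over the coin, using Hoeffding's lemma. This shows that (5) has conditional variance proxy $\sigma^2+r_{\max}^2/4$, which is at most $R^2$ by (C3).

Put $\underline\eta=\eta_{k-1}/2$. By (4), Lemma 1 applies with

$$
x_\tau=\sqrt{\eta_\tau}\,\bar\phi_h^\tau,\qquad \xi_\tau=\frac{\hat r_h^\tau-\eta_\tau g_\tau}{\sqrt{\eta_\tau}},\qquad \nu^2=\frac{R^2}{\underline\eta},\qquad w=\theta_h,\qquad\zeta=0.
$$

Here $\Lambda=B_h^k$ and $\hat w=\hat\theta_h^k$. Thus, with probability at least $1-\gamma$,

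$$
\|\hat\theta_h^k-\theta_h\|_{B_h^k}\le\sqrt d+R\sqrt{(d+4)\iota/\underline\eta}\le3R\sqrt{d\iota/\underline\eta}.
$$

The reward errors in the targets of $w_h^k$ are $\rho_\tau=\langle\phi_h^\tau,\hat\theta_h^k-\theta_h\rangle\mathbb 1\{a_h^\tau\ne a_{0,h}\}$. Whenever the indicator is $1$, we have $\phi_h^\tau=\bar\phi_h^\tau$. Hence $\underline\eta\|\rho\|^2\le\|\hat\theta_h^k-\theta_h\|_{B_h^k}^2$, and so

$$
\|\rho\|\le6R\sqrt{d\iota}/\eta_{k-1}.\tag{6}
$$

For $k=1$, the vector $\rho$ is empty and (6) is trivial.

### C.2 The grid

Let $\mathcal V_k$ consist of the functions

$$
s\mapsto\operatorname{clip}_{[-H,H]}\Big(\beta_k\max_a\big\{\langle u,\phi(s,a)\rangle+\|M\phi(s,a)\|\big\}\Big),
$$

where all entries of $u\in\mathbb R^d$ and $M\in\mathbb R^{d\times d}$ lie in $[-2,2]$. Let $\mathcal G_k$ be the subset obtained when the entries are multiples of $1/(4dK)$.

Rounding the entries moves each of $u$ and $M$ by at most $1/(8K)$, in the Euclidean and Frobenius norms respectively. So every $V\in\mathcal V_k$ has some $U\in\mathcal G_k$ with

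$$
\|V-U\|_\infty\le\beta_k/(4K).\tag{7}
$$

Since $16dK+1\le(dK)^6$, we also have $\log|\mathcal G_k|\le6(d+d^2)\iota\le9d^2\iota$.

For each $k$, $h$ and $U\in\mathcal G_k$, apply Lemma 1 with

$$
x_\tau=\phi_h^\tau,\qquad \xi_\tau^U=U(s_{h+1}^\tau)-P_hU(s_h^\tau,a_h^\tau),\qquad \delta'=\gamma/|\mathcal G_k|.
$$

This time $\mathcal F_{\tau-1}$ is the history just before $s_{h+1}^\tau$ is drawn. The function $U$ is deterministic, so Hoeffding's lemma allows $\nu=H$. The last term in Lemma 1 is then at most

$$
H\sqrt{(d+4+18d^2)\iota}\le5dH\sqrt\iota.\tag{8}
$$

With probability at least $1-2T\gamma$, all these applications succeed and (6) holds for all $k,h$. The rest of the proof is deterministic on this event.

### C.3 The induction

Fix $k$. We prove (2) by backward induction on $h$, together with the claims $V_h^k\in\mathcal V_k$ and $V_h^k\ge V_h^\star$. Both claims hold at $h=H+1$, with $u=0$ and $M=0$.

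Assume them for $V=V_{h+1}^k$, and choose $U$ as in (7). Put $w=\theta_h+\int V\,d\mu_h$. Then

$$
\langle\phi,w\rangle=r_h^{\rm lin}+P_hV,\qquad \|w\|\le(1+H)\sqrt d\le2dH\sqrt\iota.
$$

The $\tau$-th target in the definition of $w_h^k$ equals $\langle\phi_h^\tau,w\rangle+\xi_\tau^U+\zeta_\tau$, where

$$
\zeta_\tau=\rho_\tau+(V-U)(s_{h+1}^\tau)-P_h(V-U)(s_h^\tau,a_h^\tau).
$$

By (7), $\|\zeta\|\le\|\rho\|+\beta_k/2$. Lemma 1, with (6), (8) and (1), therefore gives

$$
\|w_h^k-w\|_{\Lambda_h^k}\le2dH\sqrt\iota+\frac{6R\sqrt{d\iota}}{\eta_{k-1}}+\frac{\beta_k}2+5dH\sqrt\iota\le\beta_k.\tag{9}
$$

By Cauchy–Schwarz, at every state-action pair,

$$
r_h^{\rm lin}+P_hV\le\langle w_h^k,\phi\rangle+\beta_k\|\phi\|_{(\Lambda_h^k)^{-1}}\le r_h^{\rm lin}+P_hV+2\beta_k\|\phi\|_{(\Lambda_h^k)^{-1}}.
$$

The left side is at least $Q_h^\star$, and $Q_h^\star\le H$. This proves (2), and hence $V_h^k\ge V_h^\star\ge-H$.

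In particular, clipping $V_h^k$ from below at $-H$ changes nothing. By (9), $\|w_h^k\|\le\|w\|+\beta_k\le2\beta_k$. So $V_h^k\in\mathcal V_k$, with $u=w_h^k/\beta_k$ and $M=(\Lambda_h^k)^{-1/2}$. This completes the induction. $\square$

## D Proof of Theorem 1

The bonuses in the theorem satisfy (1). Let $\mathbb E_k$ denote expectation given the history up to and including $s_1^k$. Put $b_h^k=\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\in[0,1]$.

**One episode.** Whether (2) holds for episode $k$ is determined before that episode is played. Suppose it does. Then $|Q_h^k|\le H$, so along every trajectory

$$
\begin{aligned}
V_h^k(s_h^k)&\le Q_h^k(s_h^k,a_h^k)+2H(1-z_h^k)\\
&\le(r_h^{\rm lin}+P_hV_{h+1}^k)(s_h^k,a_h^k)+2\beta_kb_h^k+2H(1-z_h^k).
\end{aligned}
$$

Take $\mathbb E_k$ and sum over $h$. The value terms telescope, and the expected rewards sum to $V_1^{\pi_k}(s_1^k)$. Since $V_1^\star\le V_1^k$,

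$$
V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\le2\beta_k\sum_{h=1}^H\mathbb E_kb_h^k+2H^2p_k.\tag{10}
$$

**The sum of bonuses.** Fix $h$ and put $m_k=\mathbb E_k[(b_h^k)^2]$. Since $1/(1+t)\le1-t/2$ on $[0,1]$,

$$
\mathbb E_k\Big[\frac{e^{m_k/2}}{1+(b_h^k)^2}\Big]\le e^{m_k/2}(1-m_k/2)\le1.
$$

The product of these ratios over $k$ thus has expectation at most $1$. By the rank-one determinant formula, its denominator is

$$
\prod_{k=1}^K\big(1+(b_h^k)^2\big)=\det\Lambda_h^{K+1}\le(1+K)^d.
$$

By Markov's inequality, with probability at least $1-\gamma$ we have $\sum_km_k\le2d\iota+4\iota\le4d\iota$. Cauchy–Schwarz then gives

$$
\sum_{k=1}^K\mathbb E_kb_h^k\le2\sqrt{dK\iota}.\tag{11}
$$

**Conclusion.** Outside an event of probability $(2T+H)\gamma\le\delta/T$, inequality (10) holds for all $k$ and (11) holds for all $h$. Together they give (3).

By (4) and (C3), $\max_k\beta_k\le8c_\beta Rd^{3/2}\sqrt\iota\,HK^{1/4}$. Therefore

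$$
\mathrm{Regret}(K)\le\big(32c_\beta Rd^2\iota+\tfrac83\big)H^2K^{3/4}.
$$

The regret never exceeds $2T$, so the failure event adds at most $2$ to its expectation. Both assertions follow from $c_\beta Rd^2\iota\ge\frac83+2$ and $H^2K^{3/4}=H^{5/4}T^{3/4}$. $\square$

*Remark.* The phrase "expected regret with probability $1-\delta$" could also refer to an average over only part of the randomness, such as all the coins. That reading is covered too. Given any $\sigma$-field, Markov's inequality shows that the conditional failure probability is at most $1/T$ with probability at least $1-\delta$. In that case the failure event again adds at most $2$.

## E The conventions are needed

Each example below drops one convention and keeps the other two. Take $H=1$, no noise, and actions $\{0,1\}$ with default $0$. The features are standard basis vectors $\mathbf e_i$, and all coordinates of $\mu_1$ equal one probability measure. Fix any $c_\beta>0$, let $\delta=1/10$, and let $K$ be large.

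**Without (C1).** Take one state, $d=1$, $\phi\equiv1$, $f=0$ and $r_{\max}=1$. The two actions always tie. If ties go to action $0$, then $\theta=1$ gives regret $K$. If they go to action $1$, then $\theta=-1$ gives regret $\sum_k(1-p_k)\ge K/7$.

**Without (C2).** Suppose the estimator uses $\mathbb 1\{a^k=\bar a^k\}$ in place of the coin. Take states $x,y$, with $d=2$, $\theta=\mathbf e_2$ and $r_{\max}=17$. Let $\phi(x,1)=\mathbf e_2$, and let the other three features be $\mathbf e_1$. Odd episodes start at $x$ with $f=16$, and even episodes start at $y$ with $f=0$. Break ties toward $0$ at $x$ and toward $1$ at $y$.

As long as action $0$ has been greedy at $x$, every observed feature is $\mathbf e_1$. For $k\ge2$ we then have

$$
\langle\hat\theta^k,\mathbf e_1\rangle=\frac{16\sum_{\tau<k,\ \tau\text{ odd}}p_\tau}{1+\sum_{\tau<k}\eta_\tau}\ge4,
\qquad
Q^k(x,0)\ge\min\Big\{\frac{4n_k}k+\frac{\beta_k}{\sqrt k},\,1\Big\},
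$$

where $n_k$ counts the even $\tau<k$ with $z^\tau=1$.

Almost surely $n_k/k\to1/2$. So there is an absolute constant $k_0$ such that, with probability at least $1/2$, we have $n_k\ge k/4$ for all $k\ge k_0$. For $k<k_0$, we have $\beta_k\ge\sqrt k$ once $K$ is large. On this event $Q^k(x,0)=1$ in every episode, so action $0$ stays greedy at $x$ and the regret is at least $K/2$.

**Without (C3).** Take one state, $d=2$, and features $\mathbf e_1,\mathbf e_2$ for actions $0,1$. Let $\theta=\epsilon\mathbf e_2$, $f=0$ and $R=r_{\max}=\epsilon$. Let $N_a$ count the plays of action $a$ so far, and put $\beta=2c_\beta\sqrt\iota$.

For fixed $K$ and $\epsilon\to0$, the value $Q^k(a)$ tends to $\min\{\beta/\sqrt{1+N_a},1\}$, uniformly over the finitely many histories. For small $\epsilon$, action $1$ is therefore not greedy when $N_1>\max\{N_0,\beta^2\}$. Hence $N_1\le\max\{N_0,\beta^2\}+1$ throughout, and $N_0\ge K/3$ at the end.

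The regret has expectation at least $\epsilon K/3$ and never exceeds $\epsilon K$. It is thus at least $RK/6$ with probability at least $1/5$. This rules out a bound $\mathcal O(R\iota K^{3/4})$ with an absolute constant.

**Enforcing (C1) and (C2).** Any instance of the reward model in Section 3.2 satisfies (C1) after replacing $\phi$ by the $2d$-dimensional features

$$
\big(\phi\,\mathbb 1\{a\ne a_{0,h}\},\ \phi\,\mathbb 1\{a=a_{0,h}\}\big),
$$

with parameters $(\theta_h,0)$ and $(\mu_h,\mu_h)$. If these features depend on $h$, the proof applies with $\mathcal V_k$ defined at each step from that step's features.

The matrix $B_h^k$ is now block diagonal. Rounds whose greedy action is the default affect only the second block of $\hat\theta_h^k$, which the algorithm never uses. The two readings of the indicator in (C2) therefore produce the same policies, and Theorem 1 holds for both with $2d$ in place of $d$.
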